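\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bp}{\mathsf{p}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\pto}{\stackrel{\bP_0}{\to}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Bernstein--von Mises Theorem\\
for Distributed (Non)-Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Bernstein--von Mises theorem of Wu and Uribe for agents who pool their beliefs over a network. A variance bound, summed over a grid of polylogarithmic size, shows that each agent's loss is nearly quadratic on every shrinking neighborhood of the truth. An explicit Gaussian integral then gives convergence in total variation. The proof uses no law of large numbers, central limit theorem, mixing rate, test construction, or empirical process theory, and it adds no regularity assumption. The published statement needs three corrections: a sign, the order of two quantifiers, and the order of a remainder. We show by example that the last two cannot be avoided. The same proof covers time-varying graphs.
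\end{abstract}

\section{Introduction}

When data are spread over a network, each agent can learn by averaging its neighbors' beliefs and updating the result with its own observation. Such rules are studied in economics as non-Bayesian social learning \citep{Jadbabaie2012} and in engineering as distributed inference \citep{Nedic2017}. For geometric averaging and a Euclidean parameter, the main theorem of \citet[Theorem~10]{WuUribe2025} is a Bernstein--von Mises (BvM) theorem. It says that every agent's belief is asymptotically Gaussian, with precision given by the network average of the Fisher information.

The published proof passes through a distributed law of large numbers, a distributed central limit theorem, local asymptotic normality (LAN), and three further lemmas. It then follows the generalized dominated convergence argument of \citet[Theorem~4]{Miller2021}. That argument needs a cubic bound on a Taylor remainder, which does not follow from the hypotheses (Proposition~\ref{prop:cubic}).

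From the perspective of classical asymptotics, one could instead adapt \citet{Kleijn2012}, or the weighted version of \citet{Marusic2025}. These theorems take LAN and posterior concentration at the parametric rate as inputs. Even for one agent, the textbook route obtains the concentration from exponentially powerful tests, and the expansion of the centering estimator from maximal inequalities for empirical processes \citep[Chapters~5, 10 and~19]{vdV2000}. From the perspective of generalized posteriors, \citet{CH2003} assume a uniform quadratic expansion of the loss, and \citet{Spokoiny2013} derives quadratic bounds from exponential moments. \citet{Brunel2026} gives a short argument for log-concave posteriors. The theorem of Wu and Uribe assumes neither exponential moments nor concavity.

\textit{We show that one elementary estimate replaces all of these steps.} Lemma~\ref{lem:uniform} expands the loss at time $t$ with error $o_P(|\theta-\theta_0|^2+1/t)$. This single bound locates the estimator, identifies the Gaussian limit, and controls the tails near $\theta_0$. It is cheap because relative accuracy requires only $O((\log t)^{2p})$ grid points, while the relative variance at each point is $O(1/t)$. Since only means and variances are computed, the network weights cause no extra work.

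The ingredients have classical sources. Combining a geometric subdivision with Chebyshev's inequality is due to \citet{Huber1967}, who used it for estimating equations. We apply it to the Taylor remainder, whose Lipschitz bound removes the need to estimate oscillations cell by cell. The form of the error and the comparison of two minimizers follow \citet{Pollard1985}, and the closest earlier use of such an expansion for posteriors is \citet{CH2003}. Bounding a posterior between two Gaussians appears in \citet{Spokoiny2013}. Lemma~\ref{lem:kl} is a population version of Le Cam's square-root calculation \citep[Theorem~7.2]{vdV2000}. Our contribution is the short argument built from these ideas, together with the corrections to the statement. None of the cited results is used in the proof.

Sections~\ref{sec:prelim} and~\ref{sec:assumptions} give the model and the assumptions. Section~\ref{sec:bvm} states the BvM theorem (Theorem~\ref{thm:bvm}) and compares it with the published statement. Section~\ref{sec:varying} treats time-varying graphs (Corollary~\ref{cor:varying}). Section~\ref{sec:examples} gives the two counterexamples (Propositions~\ref{prop:order} and~\ref{prop:cubic}), and Section~\ref{sec:discussion} concludes. The entire proof of the theorem is in Appendix~\ref{app:main}.

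\section{Preliminaries}\label{sec:prelim}

There are $m\ge1$ agents. Agent $i\in[m]$ observes $X_k^i$ at time $k\ge1$, and all observations are i.i.d.\ with law $\bP_0$. The agent has a model $\{\bP_\theta^i:\theta\in\Theta\}$ with densities $\bp_\theta^i$, and a prior density $\pi^i$. We put $\ell_\theta^i=\log\bp_\theta^i$ and write $\bP_0\varphi$ for the mean of $\varphi$. The agents communicate over a graph $G$ with weight matrix $A$, where $A_{ij}>0$ on the edges of $G$.

\subsection{Distributed Bayes Posterior}

For a family of functions $\varphi=(\varphi^1,\dots,\varphi^m)$, define the weighted average seen by agent $j$ and the corresponding loss:
\begin{equation}\label{eq:M}
M_t^j\varphi=\frac1t\sum_{k=1}^t\sum_{i=1}^m[A^{t-k}]_{ij}\,\varphi^i(X_k^i),
\qquad f_t^j(\theta)=-M_t^j\ell_\theta .
\end{equation}
Terms with zero weight are omitted. The \textit{distributed Bayes posterior} of \citet[Section~2.2]{WuUribe2025} is
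\begin{equation}\label{eq:posterior}
P_t^j(d\theta)\propto e^{-tf_t^j(\theta)}\pi(\theta)\,d\theta,
\qquad \pi\propto\prod_{i=1}^m(\pi^i)^{1/m}.
\end{equation}
The product is integrable by the arithmetic--geometric mean inequality, and we normalize $\pi$ to be a probability density.

\section{Assumptions}\label{sec:assumptions}

Throughout, $\Theta\subseteq\R^p$ is open, and $\theta_0\in\Theta$ satisfies $\bP_{\theta_0}^i=\bP_0$ for every $i$. The four assumptions below correspond to Assumptions 1, 2(a,c,d), 3(b) and 4(a) of \citet{WuUribe2025}.

\begin{assumption}[Graph]\label{as:graph}
The graph $G$ is connected, and $A$ is a symmetric stochastic matrix with positive diagonal.
\end{assumption}

The network enters the proof only through the following lemma.

\begin{lemma}\label{lem:graph}
Let Assumption~\ref{as:graph} hold and fix $j$. There are numbers $a_{ti}\to1/m$ such that, for all $\varphi^1,\dots,\varphi^m\in L^2(\bP_0)$,
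\[
\E M_t^j\varphi=\sum_{i=1}^m a_{ti}\,\bP_0\varphi^i,
\qquad
\Var(M_t^j\varphi)\le\frac1t\max_i\bP_0(\varphi^i)^2 .
\]
\end{lemma}

\begin{assumption}[Regularity]\label{as:reg}
For every $i\in[m]$:
\begin{enumerate}[(a)]
\item $\bP_0|\ell_\theta^i|<\infty$ for all $\theta\in\Theta$.
\item The model is differentiable in quadratic mean at $\theta_0$. That is, for some $\dot\ell^i\in L^2(\bP_0;\R^p)$,
\[
\int\Big(\sqrt{\bp^i_{\theta_0+h}}-\sqrt{\bp^i_{\theta_0}}
-\tfrac12h^T\dot\ell^i\sqrt{\bp^i_{\theta_0}}\Big)^2=o(|h|^2).
\]
The Fisher information $V^i=\bP_0\,\dot\ell^i(\dot\ell^i)^T$ is nonsingular.
\item For some $s^i\in L^2(\bP_0)$ and $\bP_0$-almost every $x$, the map $\theta\mapsto\ell_\theta^i(x)$ has an $s^i(x)$-Lipschitz gradient on a fixed neighborhood of $\theta_0$.
\end{enumerate}
\end{assumption}

We write $V=\frac1m\sum_iV^i$ for the average Fisher information.

\begin{assumption}[Prior]\label{as:prior}
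Each $\pi^i$, and hence $\pi$, is continuous and positive at $\theta_0$.
\end{assumption}

\begin{assumption}[Separation]\label{as:sep}
For every $j$ and every $\delta>0$ there is an $\epsilon>0$ such that
\begin{equation}\label{eq:sep}
\bP_0\Big(\inf_{|\theta-\theta_0|>\delta}|f_t^j(\theta)-f_t^j(\theta_0)|\ge\epsilon\Big)\to1 .
\end{equation}
\end{assumption}

\section{Asymptotic Normality}\label{sec:bvm}

Two lemmas precede the theorem. The first expands the mean of the loss.

\begin{lemma}\label{lem:kl}
Let Assumption~\ref{as:reg} hold. Then $\nabla\ell^i_{\theta_0}=\dot\ell^i$ almost surely, $\bP_0\dot\ell^i=0$, and
\[
\bP_0(\ell^i_{\theta_0}-\ell^i_{\theta_0+h})=\tfrac12h^TV^ih+o(|h|^2)
\qquad\text{as }h\to0 .
\]
\end{lemma}

The second expands the loss itself. We say that $\xi_t(h)=o_P(b_t(h))$ \textit{uniformly} on a set if the supremum of $|\xi_t|/b_t$ over that set tends to zero in probability. Sequences $\delta_t$ are positive and deterministic.

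\begin{lemma}\label{lem:uniform}
Let Assumptions~\ref{as:graph} and~\ref{as:reg} hold, and put $S_t^j=M_t^j\dot\ell$. Then $S_t^j=O_P(t^{-1/2})$. For every $\delta_t\to0$, uniformly on $|h|\le\delta_t$,
\[
f_t^j(\theta_0+h)=f_t^j(\theta_0)-h^TS_t^j+\tfrac12h^TVh+o_P(|h|^2+1/t).
\]
\end{lemma}

\begin{theorem}[BvM]\label{thm:bvm}
Let Assumptions~\ref{as:graph}--\ref{as:sep} hold. Fix $j$, and let $\hat\theta_t^j$ be a minimizer of $f_t^j$ with $\hat\theta_t^j\pto\theta_0$. Let $\hat V_t^j$ be $V$, or any sequence of matrices converging to $V$ in probability. Then
\begin{equation}\label{eq:expansion}
f_t^j(\hat\theta_t^j+h)=f_t^j(\hat\theta_t^j)+\tfrac12h^T\hat V_t^jh+r_t^j(h),
\end{equation}
where $r_t^j(h)=o_P(|h|^2+1/t)$ uniformly on $|h|\le\delta_t$, for every $\delta_t\to0$. The posterior is consistent:
\begin{equation}\label{eq:consistency}
P_t^j(|\theta-\theta_0|>\delta)\pto0\qquad\text{for every }\delta>0 .
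\end{equation}
Finally, the density $q_t^j$ of $\sqrt t(\theta-\hat\theta_t^j)$ under $P_t^j$ satisfies
\begin{equation}\label{eq:tv}
\int_{\R^p}\big|q_t^j(x)-N(x\mid0,V^{-1})\big|\,dx\pto0 .
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proofs of the three lemmas and the theorem. Conclusions \eqref{eq:consistency} and \eqref{eq:tv} are those of \citet[Theorem~10]{WuUribe2025}. That theorem is false if read verbatim, and our statement departs from it in three places.

\begin{enumerate}[(i)]
\item \textit{The sign.} The quadratic term in \eqref{eq:expansion} is printed with a minus sign. At a minimizer the sign is positive, as in the expansion that opens the published proof.
\item \textit{The quantifiers.} Condition \eqref{eq:sep} is printed with $\epsilon$ arbitrary and $\delta$ depending on $\epsilon$. The published proof (of Lemma~8 there) fixes the radius first and then obtains a gap, as in Assumption~\ref{as:sep}. This is also the order in \citet{GR2003}, to whom the condition is attributed. With the printed order, both \eqref{eq:consistency} and \eqref{eq:tv} can fail (Proposition~\ref{prop:order}).
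\item \textit{The remainder.} The printed bound is $r_t^j(h)=O(|h|^3)$. Under the stated hypotheses it can fail almost surely, for every $t$ and every choice of $\hat V_t^j$ (Proposition~\ref{prop:cubic}). Our bound is weaker, and it suffices for \eqref{eq:consistency} and \eqref{eq:tv}.
\end{enumerate}

The cubic bound does hold if one adds the third-order condition that Wu and Uribe list as their Assumption~2(f).

\begin{corollary}\label{cor:cubic}
In Theorem~\ref{thm:bvm}, suppose also that near $\theta_0$ each $\ell_\theta^i$ is $C^3$, with third derivatives bounded by a $\bP_0$-integrable function. Then $\hat V_t^j=\nabla^2f_t^j(\hat\theta_t^j)\pto V$. With this choice, $|r_t^j(h)|\le O_P(1)|h|^3$ uniformly on a fixed neighborhood of $0$.
\end{corollary}

\section{Extension to Time-Varying Graphs}\label{sec:varying}

Suppose the agents use a doubly stochastic matrix $A_\tau$ at time $\tau$. Then $A^{t-k}$ in \eqref{eq:M} is replaced by $A_k\cdots A_{t-1}$, the empty product being the identity. Only Lemma~\ref{lem:graph} has to be checked again.

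\begin{corollary}\label{cor:varying}
For a deterministic sequence $(A_\tau)$, Theorem~\ref{thm:bvm} holds with Assumption~\ref{as:graph} replaced by
\begin{equation}\label{eq:cesaro}
\frac1t\sum_{k=1}^tA_k\cdots A_{t-1}\to\frac1m\ones\ones^T .
\end{equation}
Let $A$ satisfy Assumption~\ref{as:graph}, and let each $A_\tau$ independently equal $A$ with probability $\lambda>0$ and $I$ otherwise. Then almost every realization satisfies \eqref{eq:cesaro}.
\end{corollary}

The second case is the intermittent network for which \citet[Section~7]{WuUribe2025} study contraction rates. When the network is independent of the data, the Gaussian limit is thus the same for every $\lambda>0$.

\section{Illustrative Examples}\label{sec:examples}

In both examples $\Theta=\R$, $\theta_0=0$, and the network is any one satisfying Assumption~\ref{as:graph}. Every agent has the uniform prior on $(-2,2)$ and the model $N(\mu(\theta),I)$. We have $\mu(\theta)\ne\mu(0)$ for $\theta\neq0$, so $\theta_0$ is the unique Kullback--Leibler minimizer. The proofs are in Appendix~\ref{app:examples}.

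\subsection{The Order of the Quantifiers}

\begin{proposition}\label{prop:order}
Let $\mu(\theta)=\lceil1/(2-\theta)\rceil^{-2}$ for $1<\theta<2$, and $\mu(\theta)=\theta$ otherwise. Then Assumptions~\ref{as:graph}--\ref{as:prior} hold, $\hat\theta_t^j\pto0$, and for every $\epsilon>0$ there is a $\delta>0$ satisfying \eqref{eq:sep}. Nevertheless $P_t^j(|\theta|<1)\pto0$.
\end{proposition}

\subsection{The Cubic Remainder}

\begin{proposition}\label{prop:cubic}
Let $\mu(\theta)=(\theta,\gamma(\theta))$, where $\gamma(\theta)=\sum_{n\ge1}6^{-n}\cos(2^n\theta)$. Then all hypotheses of Theorem~\ref{thm:bvm} hold, with either order of the quantifiers in \eqref{eq:sep}. For every $t$, almost surely, no polynomial $Q$ satisfies $f_t^j(\hat\theta_t^j+h)=Q(h)+O(|h|^3)$ as $h\to0$.
\end{proposition}

\section{Discussion and Future Directions}\label{sec:discussion}

The proof separates the roles of the hypotheses. The graph is used only in Lemma~\ref{lem:graph}, and correct specification only in Lemma~\ref{lem:kl}. Assumption~\ref{as:sep} is used only to obtain \eqref{eq:consistency}, so any other condition that gives posterior consistency can replace it. The size of the grid is exponential in $p$, and a theorem in growing dimension would need a different argument for Lemma~\ref{lem:uniform}.

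\appendix
\section{Proofs}

We fix the agent $j$ and drop it from the notation.

\subsection{Proofs of Lemmas~\ref{lem:graph}--\ref{lem:uniform} and Theorem~\ref{thm:bvm}}\label{app:main}

The hypotheses and conclusions are invariant under invertible affine changes of the parameter, so we take $\theta_0=0$ and $V=I$. Fix $\rho\in(0,1]$ such that Assumption~\ref{as:reg}(c) holds on the ball $|\theta|\le\rho$. On this ball, the Taylor remainder
\[
R_\theta^i=\ell_\theta^i-\ell_0^i-\theta^T\nabla\ell_0^i
\]
vanishes at $0$ and has gradient of norm at most $s^i|\theta|$. Hence
\begin{equation}\label{eq:R}
|R_\theta^i|\le s^i|\theta|^2,\qquad
|R_\theta^i-R_{\theta'}^i|\le s^i|\theta|\,|\theta-\theta'|
\qquad(|\theta'|\le|\theta|\le\rho).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The coefficients $[A^{t-k}]_{ij}/t$ in \eqref{eq:M} lie in $[0,1/t]$ and sum to one, so their squares sum to at most $1/t$. Independence gives the variance bound. The formula for the mean holds with $a_{ti}=t^{-1}\sum_{n=0}^{t-1}[A^n]_{ij}$. Finally, $2v^T(I\pm A)v=\sum_{i,l}A_{il}(v_i\pm v_l)^2$. By Assumption~\ref{as:graph}, the eigenvalues of $A$ therefore lie in $(-1,1]$, and only constant vectors are fixed. Thus $A^n\to\frac1m\ones\ones^T$ and $a_{ti}\to1/m$.
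\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Fix $i$ and put $y=\frac12(\ell^i_\theta-\ell^i_0)$. By compactness of the unit sphere, it suffices to consider sequences $\theta\to0$ along which $\theta/|\theta|$ has a limit $u$. The ratio $(e^y-1)/|\theta|$ tends to $\frac12u^T\dot\ell^i$ in $L^2(\bP_0)$ by Assumption~\ref{as:reg}(b), and to $\frac12u^T\nabla\ell^i_0$ almost surely by Assumption~\ref{as:reg}(c). As $u$ is arbitrary, $\nabla\ell^i_0=\dot\ell^i$ almost surely. Since densities integrate to one,
\[
\bP_0(\ell^i_0-\ell^i_\theta)
=\int\Big(\sqrt{\bp^i_\theta}-\sqrt{\bp^i_0}\Big)^2+2\,\bP_0(e^y-1-y).
\]
Divide by $|\theta|^2$. The first term tends to $\frac14u^TV^iu$ by Assumption~\ref{as:reg}(b). In the second, $(e^y-1-y)/|\theta|^2\to\frac18(u^T\dot\ell^i)^2$ almost surely, and by \eqref{eq:R},
\[
0\le\frac{e^y-1-y}{|\theta|^2}\le\frac{y(e^y-1)}{|\theta|^2}
\le(|\dot\ell^i|+s^i)\,\frac{|e^y-1|}{|\theta|}.
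\]
The right side converges in $L^1(\bP_0)$ by the Cauchy--Schwarz inequality, so it is uniformly integrable. The second term therefore also tends to $\frac14u^TV^iu$, which proves the expansion. Now $\theta^T\bP_0\dot\ell^i=\bP_0(\ell^i_\theta-\ell^i_0)-\bP_0R^i_\theta=O(|\theta|^2)$, so $\bP_0\dot\ell^i=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Lemmas~\ref{lem:graph} and~\ref{lem:kl} give $\E|S_t|^2=O(1/t)$. They also show that
\[
f_t(\theta)-f_t(0)+\theta^TS_t=-M_tR_\theta
\]
has mean $\frac12|\theta|^2+o(|\theta|^2)$, uniformly on $|\theta|\le\delta_t$. It remains to bound $N_t(\theta)=M_tR_\theta-\E M_tR_\theta$. By Lemma~\ref{lem:graph} and \eqref{eq:R}, for $|\theta'|\le|\theta|\le\rho$,
\[
\E N_t(\theta)^2\le C|\theta|^4/t,\qquad
|N_t(\theta)-N_t(\theta')|\le K_t|\theta|\,|\theta-\theta'|,
\]
where $C=\max_i\bP_0(s^i)^2$ and $K_t=M_ts+\E M_ts=O_P(1)$.

Let $t$ be large and $n=\lceil\log t\rceil$. Let $\Gamma_t$ be the set of points with $0<|\theta|\le\rho$ whose coordinates all belong to
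\[
\{0\}\cup\{\pm(1-1/n)^l:\ l=0,1,\dots,n^2\}.
\]
Put $D_t=\max_{\theta\in\Gamma_t}|N_t(\theta)|/|\theta|^2$. Bounding the maximum of the squares by their sum gives
\[
\E D_t^2\le C(2n^2+3)^p/t\to0 .
\]
Given $|\theta|\le\rho$, round each coordinate toward zero to obtain $\theta'\in\Gamma_t\cup\{0\}$. A coordinate either loses at most a fraction $1/n$ of its size, or is smaller than $(1-1/n)^{n^2}\le1/t$. So $|\theta'|\le|\theta|$ and $|\theta-\theta'|\le|\theta|/n+\sqrt p/t$. Therefore
\[
|N_t(\theta)|\le D_t|\theta|^2+K_t|\theta|\Big(\frac{|\theta|}n+\frac{\sqrt p}t\Big)
\le\Big(D_t+\frac{K_t}n+K_t\sqrt{\frac pt}\Big)\Big(|\theta|^2+\frac1t\Big).
\]
The first factor on the right does not depend on $\theta$ and is $o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
We use the usual diagonal argument twice: if events $E_t(\delta)$ increase with $\delta$, and $\bP_0(E_t(\delta))\to1$ for each fixed $\delta>0$, then $\bP_0(E_t(\delta_t))\to1$ whenever $\delta_t\to0$ slowly enough.

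\medskip\noindent\textit{Step 1: the expansion.}
Replacing $\hat V_t$ by $I$ changes $r_t(h)$ by $o_P(|h|^2)$, so take $\hat V_t=I$. Let $\delta_t\to0$. Since $\hat\theta_t$ and $S_t$ are $o_P(1)$, there is a sequence $\delta_t'\to0$ such that $|\hat\theta_t|+|S_t|+\delta_t\le\delta_t'$ with probability tending to one. Complete the square in Lemma~\ref{lem:uniform} and use $|S_t|^2=O_P(1/t)$. With $c_t=f_t(0)-\frac12|S_t|^2$, we get, uniformly on $|\theta|\le\delta_t'$,
\begin{equation}\label{eq:square}
f_t(\theta)=c_t+\tfrac12|\theta-S_t|^2+o_P(|\theta-S_t|^2+1/t).
\end{equation}
The inequality $f_t(\hat\theta_t)\le f_t(S_t)$ now reads $(\frac12-o_P(1))|\hat\theta_t-S_t|^2\le o_P(1/t)$. Hence $\hat\theta_t-S_t=o_P(t^{-1/2})$, and \eqref{eq:square} gives
\[
f_t(\hat\theta_t+h)=c_t+\tfrac12|h|^2+o_P(|h|^2+1/t)
\qquad\text{uniformly on }|h|\le\delta_t .
\]
Subtracting the case $h=0$ proves \eqref{eq:expansion}. That case also shows $f_t(\hat\theta_t)=f_t(0)+o_P(1)$.

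\medskip\noindent\textit{Step 2: a Gaussian integral.}
Let $g(x)=e^{-|x|^2/2}$ and $Z=\int g$. The density $q_t$ is proportional to
\[
g_t(x)=e^{-t[f_t(\theta)-f_t(\hat\theta_t)]}\,\frac{\pi(\theta)}{\pi(0)},
\qquad\theta=\hat\theta_t+x/\sqrt t,
\]
with $g_t(x)=0$ if $\theta\notin\Theta$. Take any $\delta_t\to0$ with $\sqrt t\,\delta_t\to\infty$, and let $U_t=\{|x|\le\sqrt t\,\delta_t\}$. By Step~1 and Assumption~\ref{as:prior}, $|\log(g_t/g)|\le\eta_t(1+|x|^2)$ on $U_t$, where $\eta_t=o_P(1)$. Since $|e^a-1|\le e^{|a|}-1$, on the event $\eta_t<\frac12$ we have
\[
\int_{U_t}|g_t-g|\le\int_{\R^p}g(x)\big(e^{\eta_t(1+|x|^2)}-1\big)\,dx
=Z\big(e^{\eta_t}(1-2\eta_t)^{-p/2}-1\big).
\]
Also $\int_{U_t^c}g\to0$. Thus
\begin{equation}\label{eq:local}
\int_{\R^p}|g_t1_{U_t}-g|\pto0 .
\end{equation}

\medskip\noindent\textit{Step 3: consistency.}
Fix $\delta>0$ and take $\epsilon$ from Assumption~\ref{as:sep}. By Step~1, $\min f_t>f_t(0)-\epsilon$ with probability tending to one, so the absolute value in \eqref{eq:sep} can be removed. Hence, with probability tending to one,
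\[
f_t(\theta)-f_t(\hat\theta_t)\ge f_t(\theta)-f_t(0)\ge\epsilon
\qquad\text{for all }|\theta|>\delta .
\]
These $\theta$ then contribute at most $t^{p/2}e^{-t\epsilon}/\pi(0)$ to $\int g_t$, whereas $\int g_t\ge Z-o_P(1)$ by \eqref{eq:local}. This proves \eqref{eq:consistency}.

\medskip\noindent\textit{Step 4: normality.}
By \eqref{eq:consistency} and $\hat\theta_t\pto0$, the diagonal argument applies to the events $\{P_t(|\theta-\hat\theta_t|>\delta)\le\delta\}$. So we may choose $\delta_t$ in Step~2 such that $\int_{U_t^c}q_t\pto0$. Conditioning $q_t$ on $U_t$ changes it by $2\int_{U_t^c}q_t$ in $L^1$. By \eqref{eq:local}, the conditioned density $g_t1_{U_t}/\int_{U_t}g_t$ tends to $g/Z$ in $L^1$, in probability. This proves \eqref{eq:tv}.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:cubic}]
Let $b^i$ be the integrable bounds on the third derivatives. Near $\theta_0$, the third derivatives of $f_t$ are bounded by $M_tb$, which is $O_P(1)$ by Markov's inequality. With probability tending to one, $\hat\theta_t$ is near $\theta_0$ and $\nabla f_t(\hat\theta_t)=0$. Taylor's theorem then gives the cubic bound with $\hat V_t=\nabla^2f_t(\hat\theta_t)$. Compare this at $h=x/\sqrt t$ with the expansion \eqref{eq:expansion} for the matrix $V$. We obtain $\sup_{|x|\le1}|x^T(\hat V_t-V)x|\pto0$. Both matrices are symmetric, so $\hat V_t\pto V$.
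\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:varying}]
The coefficients of $M_t$ still lie in $[0,1/t]$ and sum to one, and \eqref{eq:cesaro} says that $a_{ti}\to1/m$. So Lemma~\ref{lem:graph} holds, and the rest of the proof is unchanged.

For the intermittent network, fix $\alpha\in(0,1)$. Almost surely, the number of $\tau\in[(1-\alpha)t,t)$ with $A_\tau=A$ tends to infinity. Since $A^n\to\frac1m\ones\ones^T$, the products in \eqref{eq:cesaro} with $k\le(1-\alpha)t$ converge to this limit uniformly. The others contribute at most $\alpha+1/t$ to each entry of the average. Let $\alpha\to0$ along a sequence.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:examples}}\label{app:examples}

Let $\bar X_t$ be the average of the observations with the weights in \eqref{eq:M}. It is a nondegenerate Gaussian vector with $\bar X_t-\mu(0)=O_P(t^{-1/2})$, and
\[
f_t(\theta)=\tfrac12|\mu(\theta)-\bar X_t|^2+\kappa_t,
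\]
where $\kappa_t$ does not depend on $\theta$. Expanding the square shows that
\begin{equation}\label{eq:gap}
f_t(\theta)-f_t(0)\ge\delta^2/4
\quad\text{if }|\mu(\theta)-\mu(0)|\ge\delta\text{ and }|\bar X_t-\mu(0)|\le\delta/4 .
\end{equation}
In both examples $\mu$ is $C^2$ near $0$ and $\mu'(0)\ne0$. Hence Assumption~\ref{as:reg} holds, with $V^i=|\mu'(0)|^2$ and $s^i(x)$ a multiple of $1+|x|$. Assumption~\ref{as:prior} is immediate.

\begin{proof}[Proof of Proposition~\ref{prop:order}]
By \eqref{eq:gap}, condition \eqref{eq:sep} holds with $\delta=\max(2,2\sqrt\epsilon)$. With probability tending to one, $\bar X_t$ is an irrational point of $(-1,1)$, and it is then the unique minimizer of $f_t$. So $\hat\theta_t\pto0$. On the interval $(2-t^{-1/4},2)$ we have $0<\mu\le t^{-1/2}$. Therefore
\[
P_t(|\theta|<1)\le
\frac{\int_\R e^{-t(\theta-\bar X_t)^2/2}\,d\theta}
{t^{-1/4}\exp\{-\frac12(1+\sqrt t\,|\bar X_t|)^2\}}
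=O_P(t^{-1/4}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
The function $\gamma$ is bounded and $C^2$, since $\sum_n(4/6)^n<\infty$. So $f_t$ is continuous and coercive, and it has a minimizer. As $|\mu(\theta)-\mu(0)|\ge|\theta|$, inequality \eqref{eq:gap} gives \eqref{eq:sep} in both orders, and it shows that every minimizer is consistent.

Call a function \textit{regular at $a$} if its value at $a+h$ is a polynomial $Q(h)$ plus $O(|h|^3)$ as $h\to0$. A standard argument for lacunary series \citep[see][]{Johnsen2010} shows that $\gamma$ is regular nowhere. Take a Schwartz function $\psi$ whose transform $\int e^{\mathrm i\xi y}\psi(y)\,dy$ is supported in $(\frac12,2)$ and equals $1$ at $\xi=1$. All moments of $\psi$ vanish, so for every polynomial $Q$,
\[
\int\big[\gamma(a+2^{-n}y)-Q(2^{-n}y)\big]\psi(y)\,dy=\tfrac12\,6^{-n}e^{\mathrm i2^na}.
\]
Suppose $\gamma$ were regular at $a$. We could take $Q$ of degree at most two, and the bound $O(|h|^3)$ would hold for all $h$ because $\gamma$ is bounded. The left side would then be $O(8^{-n})$, a contradiction.

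Write $\bar X_t=(Y,W)$. The minimizer satisfies $\hat\theta_t-Y+(\gamma(\hat\theta_t)-W)\gamma'(\hat\theta_t)=0$. Thus $\gamma(\hat\theta_t)=W$ forces $W=\gamma(Y)$, an event of probability zero. Outside this event, for $\theta$ near $\hat\theta_t$,
\[
\gamma(\theta)=W\pm\sqrt{2f_t(\theta)-2\kappa_t-(\theta-Y)^2},
\]
with a fixed sign and a positive radicand. If $f_t$ were regular at $\hat\theta_t$, then $\gamma$ would be regular there too, which is impossible.
\end{proof}

\end{document}
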